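# Mild Generalization Is Minimax Optimal for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) must assign values to state-action pairs that the dataset does not contain, and bootstrapping can amplify the resulting errors. Doubly Mild Generalization (DMG) responds by admitting only a small amount of generalization into the Bellman target. We prove that this principle is minimax optimal for every placement of the data and every function class that is closed under adding constants. We assume only that the class contains $Q^*$. Call a regression rule $\kappa$-mild if it commutes with constants and amplifies perturbations of its targets by at most $1+2\kappa$. Let $\omega(\kappa)$ be the best accuracy of such a rule in one-step regression. With exact backups on the dataset and effective horizon $H$, the minimax error of estimating $V^*$ lies between $H\omega(\frac1{H-1})$ and $2H\omega(\frac1{4H})$. Fitted Q-iteration with a mild rule attains the upper bound. Its worst-case error at horizon $H$ is therefore no larger than that of any algorithm at horizon $4H+1$. The result holds locally at every $Q^*$ and extends to noisy data. For critics with one bias per action, the corresponding bounds on policy suboptimality differ by one more factor of $H$. For symmetric convex classes, the optimal rule is given by a convex program.

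## 1 Introduction

Offline RL learns a policy from a fixed dataset. Its Bellman targets query actions that the dataset may not contain, and errors at those actions are fed back through bootstrapping [9]. In-sample methods avoid such queries [12], at the price of ignoring what the function class says about unseen actions. Mao et al. [14] proposed DMG as a middle course. It searches a small neighborhood of the data and blends the resulting value with the in-sample value.

However, existing theory does not say how much generalization is right. The analysis in [14] assumes either that generalization is exact or that all learned Q functions share one Lipschitz constant. General guarantees for fitted Q-iteration (FQI) assume Bellman completeness [5, 16]. Under realizability alone, hard instances are known [1, 8, 22, 26], as are conditions under which particular methods succeed [10, 24, 27]. This leaves two questions. Given a function class and the locations of the data, what accuracy is achievable? And does keeping generalization mild give up accuracy that another kind of algorithm could reach?

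This work answers both questions for arbitrary function classes with a free bias, in the worst case over the dynamics. The achievable error is $H$ times the error of the best regression rule whose mildness is of order $1/H$. FQI attains it once its regression step is replaced by that rule. Up to a constant factor in the horizon, every divergence of FQI can thus either be repaired within the regression step, or reflects an ambiguity that defeats all algorithms on some MDP with the same data locations. The lower bound covers residual minimization, pessimistic methods and model-based methods alike.

Both directions rest on one quantity attached to a pair of candidate Q functions. If it is small for all pairs, pairwise comparisons combine into an accurate mild rule. If it is large for some pair, convex duality yields transitions under which the data cannot separate the two candidates. We use the same quantity to treat noisy and adaptively collected data, policy performance, and convex classes. As an example, we find the exact threshold at which the DMG fixed point stops being learnable with affine critics.

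## 2 Preliminaries

**RL.** An MDP has a countable state space $\mathcal S$, finite action sets $\mathcal A(s)$, and state-action space $\mathcal X$. Countability serves only to avoid measurability questions. The mean reward $R$ is bounded, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Each $P(\cdot|x)$ is a sub-probability measure on $\mathcal S$, whose missing mass is the probability that the episode ends.

For $f:\mathcal X\to\mathbb R$, let $V_f(s)=\Psi_s(f(s,\cdot))$. Here $\Psi_s$ is a known monotone map that commutes with adding constants, so $\|V_f-V_g\|_\infty\le\|f-g\|_\infty$. We write $Q^*$ for the unique bounded solution of
$$Q=R+\gamma PV_Q,$$
and $V^*=V_{Q^*}$. Taking $\Psi_s=\max$ gives optimal control, and taking an average gives policy evaluation. DMG corresponds to
$$\Psi_s(q)=\lambda\max_{a\in\mathcal A(s)}q(a)+(1-\lambda)\max_{a\text{ in-sample}}q(a),\tag{1}$$
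where $\mathcal A(s)$ is the neighborhood of the data that it searches.

**Offline RL.** A dataset consists of $n$ records $(x_i,r_i,p_i)$, where $p_i$ is a sub-probability measure on $\mathcal S$. For a sampled transition, $p_i$ is the point mass at the next state, or zero at termination. The data are *exact* if $r_i=R(x_i)$ and $p_i=P(\cdot|x_i)$, as in the analysis of [14].

We call $D=(x_1,\dots,x_n)$ the *design* and write $f(D)=(f(x_i))_{i\le n}$. The noise is
$$\xi_i=r_i+\gamma\,p_iV^*-Q^*(x_i).$$
It has *level* $\sigma$ if $\mathbb E\,e^{\theta\xi_i}\le e^{\theta^2\sigma^2/2}$ for all $\theta$. For *independent* data, this holds given $D$, and the $\xi_i$ are independent given $D$. For *adaptively collected* data, such as trajectories, it holds given $x_i$ and the earlier records.

**Assumption 1 (Realizability).** $Q^*$ belongs to a known class $\mathcal F$ of bounded functions that is closed under adding constants.

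Any architecture with a free output bias has this closure property. Nothing further is assumed about the dynamics or about coverage.

## 3 Optimal Mild Generalization for Offline RL

Section 3.1 defines mildness and relates it to stability. Section 3.2 introduces the modulus. Sections 3.3 and 3.4 give the upper and lower bounds, and Section 3.5 treats computation. All proofs are in Appendix A.

### 3.1 Stability of Generalization

A *generalizer* is a map $G$ from targets $y\in\mathbb R^n$ to bounded functions on $\mathcal S$. It may depend on $\mathcal F$ and $D$, but it sees rewards and next states only through $y$. It includes both fitting the critic and maximizing over actions. FQI [7] is then the iteration
$$V_{k+1}=G(r+\gamma pV_k),\qquad (pV)_i=p_iV.\tag{2}$$

**Definition 1 (Mild generalizer).** For $\kappa\ge0$, let $M_\kappa(v)=\max_iv_i+\kappa(\max_iv_i-\min_iv_i)$. A generalizer is *$\kappa$-mild* if
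$$G(y)(s)-G(y')(s)\le M_\kappa(y-y')\qquad\text{for all }y,y',s.$$

By centering $y-y'$, one sees that this holds exactly when $G$ commutes with constants and is $(1+2\kappa)$-Lipschitz in the sup norm. The function $M_\kappa$ is the support function of
$$W_\kappa=\Big\{w\in\mathbb R^n:\ \sum_iw_i=1,\ \ \sum_i\max(-w_i,0)\le\kappa\Big\}.$$
A linear rule is thus $\kappa$-mild when its negative weights have total mass at most $\kappa$.

In-sample maxima and weighted averages are $0$-mild. Suppose a critic interpolates its targets, commutes with constants and is $\Lambda$-Lipschitz in the targets. Then the DMG target (1) is $\frac{\lambda(\Lambda-1)}2$-mild.

**Theorem 1 (Stability).**

(a) If $G$ is $\kappa$-mild and $\gamma(1+2\kappa)<1$, then (2) converges geometrically to a unique fixed point $\hat V$, and
$$\|\hat V-V^*\|_\infty\le\frac{\|G(Q^*(D)+\xi)-V^*\|_\infty}{1-\gamma(1+2\kappa)}.$$

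(b) Suppose the $x_i$ are distinct, and $G$ commutes with constants but is not $\frac1{H-1}$-mild. Then (2) has two fixed points on some exact dataset with design $D$.

Theorem 1 is a quantitative version of Gordon's analysis [10]. It shows that FQI needs mildness of order $1/H$. It does not say how accurate a mild rule can be, or whether other algorithms can do better.

### 3.2 The Mild Generalization Modulus

**Definition 2 (Modulus).** For $\kappa,\tau\ge0$ and bounded $f,g$, let
$$\Gamma_{\kappa,\tau}(f,g)=\min_{w\in W_\kappa}\Big\{\tfrac12\sup_s\,(V_f-V_g)(s)-\tfrac12\,w\cdot(f-g)(D)+\tau\|w\|_2\Big\},\tag{3}$$
and let $w_{f,g}$ be a minimizer. The local and global moduli are
$$\omega_f(\kappa,\tau)=\sup_{g\in\mathcal F}\max\{\Gamma_{\kappa,\tau}(f,g),\Gamma_{\kappa,\tau}(g,f)\},\qquad \omega(\kappa,\tau)=\sup_{f\in\mathcal F}\omega_f(\kappa,\tau).$$

The first two terms in (3) measure how much of the disagreement between $f$ and $g$ is missed by mild extrapolation from the data. The last term is the cost of noise. Adding a constant to $f$ or $g$ leaves $\Gamma$ unchanged. The modulus does not involve the discount, the rewards or the transitions.

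**Definition 3 (Pairwise generalizer).** For a set $\mathcal F_0$ of candidates, define
$$G_{\kappa,\tau}(y)(s)=\sup_{f\in\mathcal F_0}\inf_{g\in\mathcal F_0}\Big\{\frac{V_f(s)+V_g(s)}2+w_{f,g}\cdot\Big(y-\frac{f(D)+g(D)}2\Big)\Big\}.\tag{4}$$

Every expression in braces is affine in $y$ with slope in $W_\kappa$. Hence (4) is mild however irregular the class is.

**Lemma 1.** The least value of $\sup_{f\in\mathcal F}\|G(f(D))-V_f\|_\infty$ over $\kappa$-mild generalizers $G$ is $\omega(\kappa,0)$.

### 3.3 Achievable Generalization

**Theorem 2 (Upper bound).** Let Assumption 1 hold and $\gamma(1+2\kappa)<1$. FQI with the generalizer (4) satisfies
$$\|\hat V-V^*\|_\infty\le\frac{\omega_{Q^*}(\kappa,\tau)+4(1+\kappa)\eta}{1-\gamma(1+2\kappa)}\tag{5}$$
in each of the following cases.

(a) The noise is zero, $\mathcal F_0=\mathcal F$, $\tau=\eta=0$, and $\omega_{Q^*}(\kappa,0)<\infty$.

(b) The data are independent with noise level $\sigma$. The set $\mathcal F_0$ consists of $N$ bounded functions fixed in advance, each within $\eta$ of a member of $\mathcal F$ in the sup norm. Some $h\in\mathcal F_0$ and constant $c$ satisfy $\|Q^*-h-c\|_\infty\le\eta$. Finally, $\tau=\sigma\sqrt{2\ln(4N/\delta)}$.

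(c) The data are adaptively collected with noise level $\sigma$. The set $\mathcal F_0$ is as in (b), and each difference of two of its members takes at most $K$ values. Finally, $\tau=2\sigma\sqrt{(1+\ln n)\ln(4nNK/\delta)}$.

In (b) and (c), the bound holds with probability at least $1-\delta$, and the modulus is that of the realized design. For $\kappa=1/(4H)$, the right side of (5) is at most $2H(\omega_{Q^*}(\kappa,\tau)+5\eta)$.

In (c), rounding candidates of size at most $B$ to multiples of $\eta$ gives $K=O(1+B/\eta)$. The algorithm does not know $Q^*$, yet its error is governed by the modulus at $Q^*$.

### 3.4 Worst-case Generalization

We now show that the same modulus limits all algorithms.

**Theorem 3 (Lower bound).** Fix a design $D$, a level $\sigma\ge0$, a function $f\in\mathcal F$, and
$$0<\varepsilon<H\,\omega_f\big(\tfrac1{H-1},\sigma\big).$$
There are a state $s^*$ and two MDPs with the same transitions, such that $Q^*=f$ in one and $Q^*\in\mathcal F$ in the other, with the following property. Suppose the learner observes $P(\cdot|x_i)$ exactly, and observes $R(x_i)$ with independent $\mathcal N(0,\sigma^2)$ noise. Then for every estimator, in at least one of the two MDPs,
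$$\Pr\big(|\hat V(s^*)-V^*(s^*)|>\varepsilon\big)\ge0.15.$$

The conclusion also holds when next states are sampled, since that gives the learner less information. Sampling raises the noise level of these MDPs to at most $\sigma+|V^*(s^*)|/2$.

Let $\mathrm{Risk}(H,\sigma)$ be the infimum of the sup-norm errors for $V^*$ that some algorithm guarantees with probability $0.9$. The guarantee must hold on all instances with design $D$, $Q^*\in\mathcal F$, and independent noise of level $\sigma$. Theorems 2 and 3 give our main result.

**Corollary 1 (Mild generalization is minimax optimal).** For every class in Assumption 1, every design and every $H>1$,
$$H\,\omega\big(\tfrac1{H-1},0\big)\ \le\ \mathrm{Risk}(H,0)\ \le\ 2H\,\omega\big(\tfrac1{4H},0\big)\ \le\ \tfrac12\,\mathrm{Risk}(4H+1,0).$$
Suppose $N$ members of $\mathcal F$ cover it up to constants and error $\eta$, and let $\tau=\sigma\sqrt{2\ln(40N)}$. Then
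$$H\,\omega\big(\tfrac1{H-1},\sigma\big)\le\mathrm{Risk}(H,\sigma)\le2H\big(\omega(\tfrac1{4H},\tau)+5\eta\big)\le\tfrac12\,\mathrm{Risk}(4H+1,\tau)+10H\eta.$$
In both chains, FQI with a $\frac1{4H}$-mild generalizer attains the upper bound on $\mathrm{Risk}(H,\cdot)$.

Repeating every design point $m$ times has the same effect on the modulus as dividing $\tau$ by $\sqrt m$. The gap between $\sigma$ and $\tau$ therefore amounts to the usual factor $O(\log N)$ in sample size. Because Theorems 2 and 3 are both local, the comparison also holds against a learner that is told that $Q^*$ is one of two given functions.

We next turn to policies. Let $\Gamma^Q$ and $\omega^Q$ be defined as in Definition 2, with $\sup_x(f-g)(x)$ in place of $\sup_s(V_f-V_g)(s)$. Let $G^Q$ be (4) with $f(x),g(x)$ in place of $V_f(s),V_g(s)$.

**Theorem 4 (Performance).** Let $\Psi_s=\max$.

(a) In each case of Theorem 2, with $\omega^Q$ in place of $\omega$ and $\kappa=1/(4H)$, the iteration $Q_{k+1}=G^Q(r+\gamma pV_{Q_k})$ converges. The greedy policy $\hat\pi$ of its limit satisfies
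$$\|V^*-V^{\hat\pi}\|_\infty\le4H^2\big(\omega^Q_{Q^*}(\tfrac1{4H},\tau)+5\eta\big).$$

(b) Suppose $H>2$, all states share an action set of size at least two, and $\mathcal F$ is closed under adding action-dependent constants. Let
$$0<\varepsilon<\tfrac{H-2}2\,\omega^Q\big(\tfrac1{H-1},\sigma\big).$$
In the observation model of Theorem 3, every algorithm that outputs a stationary policy has $\|V^*-V^{\hat\pi}\|_\infty>\varepsilon$ with probability at least $0.15$ on some instance with $Q^*\in\mathcal F$.

The closure condition in (b) holds for any Q network with one output and one free bias per action. For such classes, the modulus also determines whether a good policy can be learned, up to one more factor of $H$.

### 3.5 Practical Algorithm

**General classes.** For finite $\mathcal F_0$, evaluating (4) requires $N^2$ convex programs, solved once before FQI starts. With zero noise, (4) can be replaced by the midpoint of an optimistic and a pessimistic penalized fit:
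$$\tfrac12\sup_{f\in\mathcal F}\big[V_f(s)-M_\kappa(f(D)-y)\big]+\tfrac12\inf_{f\in\mathcal F}\big[V_f(s)+M_\kappa(y-f(D))\big].\tag{6}$$
This rule also satisfies Theorem 2(a).

**Convex classes.** Suppose $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. Define the bias of weights $w$ at $x$ by
$$b_x(w)=\sup_{f\in\mathcal F}|f(x)-w\cdot f(D)|.$$

> **Algorithm 1: Mild FQI for convex classes**
> 1. For each queried pair $x$, let $w(x)$ minimize $b_x(w)+\sigma\|w\|_2$ over $W_{1/(4H)}$.
> 2. Iterate $Q_{k+1}(x)=w(x)\cdot(r+\gamma pV_{Q_k})$.
> 3. Return the limit $\hat Q$ and its greedy policy.

**Theorem 5 (Convex classes).** Let Assumption 1 hold with $\mathcal F$ convex and symmetric. Let $\Psi_s=\max$, let $\mathcal X$ be finite, and let the data be independent with noise level $\sigma$. If $\omega(\frac1{4H},\sigma)<\infty$, then with probability at least $1-\delta$,
$$\|\hat Q-Q^*\|_\infty\le4H\sqrt{2\ln(2|\mathcal X|/\delta)}\ \omega\big(\tfrac1{4H},\sigma\big).$$

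No covering number of $\mathcal F$ appears, and only the actions at observed next states are queried during the iteration. For a kernel ball of radius $B$ plus constants,
$$b_x(w)=B\Big\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\Big\|_{\mathcal H},$$
so Step 1 is a second-order cone program. For linear features $\phi$ with an intercept and $\sigma>0$, Step 1 minimizes $\|w\|_2$ subject to $\sum_iw_i\phi(x_i)=\phi(x)$ and the cap on negative mass. Without the cap, this is ordinary least squares.

## 4 Discussions and Related Work

**Offline RL under realizability.** Table 1 compares the closest results.

*Table 1: Results on value estimation without Bellman completeness.*

| Work | Function class | Result |
|---|---|---|
| Averagers [10] | nonexpansive fits | upper bound |
| Anchor points [27] | linear | upper bound |
| Hard instances [1, 22, 26] | particular linear classes | lower bounds |
| Perdomo et al. [17] | linear | characterization of linear estimators for evaluation |
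| Jia et al. [11] | state aggregations | upper and lower bounds for evaluation |
| This work | any class with a free bias | upper and lower bounds for evaluation and control |

Least-squares bootstrapping can diverge [2, 20], whereas nonexpansive approximation is stable [10, 21]. Zanette et al. [27] control error amplification for linear features through the $\ell_1$ norm of weights on anchor points, and theirs is the closest earlier algorithm. We show that a budget of this kind is necessary for all algorithms, and that an optimal rule within the budget exists for every class.

Our hard MDPs use the mechanism of Amortila et al. [1] and Zanette [26], in which transitions lead to a point where two candidates disagree more than they do on the data. The new step is to derive such an MDP from the failure of mild regression for an arbitrary class.

Perdomo et al. [17] show that least-squares temporal difference learning succeeds on instances where least-squares FQI fails. This is consistent with Corollary 1, since they fix both the transitions and the regression rule. Other positive results use stronger coverage [24] or realizability for all policies [19, 28]. Partial coverage is studied in [13]. Among methods related to DMG, Yang et al. [25] also scale an out-of-sample correction to the in-sample target, without addressing minimax optimality.

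**Connection to optimal recovery.** Moduli of continuity and minimax linear estimators are classical in statistics [6, 23], and local two-point benchmarks appear in [4]. Formula (6) is a McShane-type extension [15]. Building estimators from pairwise tests goes back to Le Cam and Birgé [3], and was used in offline RL by Xie and Jiang [24]. What we add is that the constraint $w\in W_\kappa$ with $\kappa\asymp1/H$ accounts for the whole worst-case cost of bootstrapping, beyond the factor $H$.

## 5 Examples

### 5.1 The Threshold for the DMG Operator

Fix $\rho>0$ and $\lambda\in(0,1]$. Each state has actions $\{\pm1,\pm(1+\rho)\}$, and the design consists of the actions $\pm1$ at every state. The class contains all functions $f(s,a)=b_s+\theta_sa$, and $\Psi_s$ is the DMG backup (1).

**Proposition 1.** With one or two states, $\omega(\kappa,0)=0$ for $\kappa\ge\lambda\rho/2$, and $\omega(\kappa,0)=\infty$ otherwise.

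(a) With two states, $\mathrm{Risk}(H,0)$ is zero if $\gamma(1+\lambda\rho)<1$ and infinite otherwise.

(b) With one state, it is zero if $\gamma(1+\lambda\rho/2)<1$ and infinite if $\gamma(1+\lambda\rho/2)>1$.

In the two-state problem, the two parameters of DMG act through their product, and the critical factor is $\gamma(1+\lambda\rho)$. Below the threshold, mild generalization is exact, while every $0$-mild rule has unbounded worst-case error.

The two problems have the same noiseless modulus, but their thresholds for $\lambda\rho$ differ by a factor of two. They coincide with the limits in Theorems 2 and 3, respectively. Hence no characterization through $\omega(\cdot,0)$ alone can remove the constant factor in the horizon.

### 5.2 Nonlinear Generalizers Are Necessary

Let $\mathcal S=\{\pm1\}^d$, with one action per state. Let $\mathcal F$ consist of the affine functions with at most $k$ nonzero slopes, where $1\le k\le d/2$. Draw the design uniformly at random and let the data be exact.

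**Proposition 2.** If $n\ge4^k\big(2k\ln(2d)+\ln(1/\delta)\big)$, then with probability at least $1-\delta$, FQI with (4) and $\kappa=0$ recovers $V^*$ exactly at every horizon. In contrast, with probability at least $1-2ne^{-d/18}$, FQI with any affine $1$-mild generalizer has unbounded worst-case error.

For fixed $k$, the nonlinear rule needs $O(\log d)$ records, while mild affine rules need $e^{\Omega(d)}$.

## 6 Conclusion and Limitations

This work determines, through a one-step regression problem, how much an offline dataset can reveal under realizability alone. Mild generalization is enough to reach that limit for every function class with a free bias.

The results have several limitations.

- They concern sup-norm error and the worst case over transitions given the design. Favorable dynamics can make a problem easier. For noisy trajectory data, we prove only the upper bound.
- The lower bounds use episode termination, and they do not let the learner assume a known reward range.
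- The modulus can jump as $\kappa$ varies, so the constant factor in the horizon can matter near a threshold.
- We do not close the factor $H$ between the two policy bounds.
- For nonconvex classes, we do not give a computationally efficient method.

## Appendix A: Proofs

We use the following case of the minimax theorem [18]. Let $W$ and $U$ be convex subsets of Euclidean spaces, with $W$ compact. If $L(w,u)$ is continuous, convex in $w$ and concave in $u$, then $\min_w\sup_uL=\sup_u\min_wL$.

We also use the identities $\frac1{H-1}=\frac{1-\gamma}\gamma$ and $\gamma H=H-1$.

### A.1 Proof of Theorem 1

(a) The map $T(V)=G(r+\gamma pV)$ is a $\gamma(1+2\kappa)$-contraction on bounded functions, and $T(V^*)=G(Q^*(D)+\xi)$. The claim follows from
$$\|\hat V-V^*\|_\infty\le\gamma(1+2\kappa)\|\hat V-V^*\|_\infty+\|T(V^*)-V^*\|_\infty.$$

(b) Choose $y,y',s$ that violate Definition 1 with $\kappa=(1-\gamma)/\gamma$. Adding a constant to $y'$ changes both sides equally, so we may assume $\min_i(y_i-y_i')=0$. Then
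$$m:=G(y)(s)-G(y')(s)>\max_i(y_i-y_i')/\gamma\ge0.$$
Let $p_i$ put mass $(y_i-y_i')/(\gamma m)\in[0,1]$ on $s$ and no mass elsewhere. Set $r=y-\gamma pG(y)$. These are exact data of an MDP because the $x_i$ are distinct.

We have $r+\gamma pG(y)=y$ and $r+\gamma pG(y')=y'$. So $G(y)$ and $G(y')$ are fixed points, and they differ at $s$. ∎

### A.2 Proofs of the Upper Bounds

We first analyze a single application of (4).

**Lemma 2.** Let $h\in\mathcal F_0$ and $\zeta\in\mathbb R^n$. Suppose that
$$|w\cdot\zeta|\le\tau\|w\|_2\qquad\text{for all }w\in\{w_{h,g},\,w_{g,h}:g\in\mathcal F_0\}.\tag{7}$$
Then
$$\|G_{\kappa,\tau}(h(D)+\zeta)-V_h\|_\infty\le\sup_{g\in\mathcal F_0}\max\{\Gamma_{\kappa,\tau}(h,g),\Gamma_{\kappa,\tau}(g,h)\}.$$
If $\mathcal F_0$ is finite, or the right side is finite, then $G_{\kappa,\tau}$ is a $\kappa$-mild generalizer.

*Proof.* Write $A_{f,g}(y,s)$ for the expression in braces in (4), and let $y=h(D)+\zeta$. For $w=w_{h,g}$, conditions (3) and (7) give
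$$A_{h,g}(y,s)=V_h(s)-\tfrac12(V_h-V_g)(s)+\tfrac12w\cdot(h-g)(D)+w\cdot\zeta\ \ge\ V_h(s)-\Gamma_{\kappa,\tau}(h,g).$$
For $w=w_{f,h}$, they give
$$A_{f,h}(y,s)=V_h(s)+\tfrac12(V_f-V_h)(s)-\tfrac12w\cdot(f-h)(D)+w\cdot\zeta\ \le\ V_h(s)+\Gamma_{\kappa,\tau}(f,h).$$
Taking $f=h$ in (4) yields the lower bound on $G_{\kappa,\tau}(y)(s)$. Taking $g=h$ yields the upper bound.

For arbitrary $y,y'$, every pair satisfies $A_{f,g}(y,s)\le A_{f,g}(y',s)+M_\kappa(y-y')$. This inequality is preserved by the infimum and the supremum. So $G_{\kappa,\tau}$ is bounded at every $y$ once it is bounded at one, and it is then $\kappa$-mild. ∎

**Proof of Lemma 1.** Suppose $G$ is $\kappa$-mild with worst-case error $E$. For all $f,g\in\mathcal F$ and all $s$,
$$(V_f-V_g)(s)\le2E+M_\kappa((f-g)(D)).$$
Since
$$2\Gamma_{\kappa,0}(f,g)=\sup_s(V_f-V_g)(s)-M_\kappa((f-g)(D)),\tag{8}$$
we get $E\ge\omega(\kappa,0)$. When $\omega(\kappa,0)<\infty$, Lemma 2 with $\mathcal F_0=\mathcal F$ and $\tau=\zeta=0$ attains this value. ∎

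The next lemma handles weights that depend on an adaptively collected design.

**Lemma 3.** In case (c) of Theorem 2, condition (7) holds for $\zeta=\xi$ with probability at least $1-\delta$.

*Proof.* If $\sigma=0$ there is nothing to prove, so let $\sigma>0$. Put $L=\ln(4nNK/\delta)$.

The upper and lower level sets of the functions $h-g$, for $g\in\mathcal F_0$, form a nonrandom family of at most $2NK$ nonempty subsets of $\mathcal X$. For such a set $A$, let
$$n_A=\#\{i:x_i\in A\},\qquad S_A=\sum_{i:x_i\in A}\xi_i.$$
Conditioning successively shows that $\mathbb E\exp(\theta S_A-\theta^2\sigma^2n_A/2)\le1$. Markov's inequality with $\theta=\pm\sqrt{2L/j}/\sigma$ gives
$$\Pr\big(n_A=j,\ |S_A|>\sigma\sqrt{2jL}\big)\le2e^{-L}.$$
By a union bound over $A$ and $1\le j\le n$, with probability at least $1-\delta$ we have $|S_A|\le\sigma\sqrt{2n_AL}$ for all these sets.

Let $w=w_{h,g}$ and $v=(h-g)(D)$. The Euclidean norm is strictly convex on the hyperplane $\sum_iw_i=1$, so the minimizer in (3) is unique. If $v_i\ge v_j$ and $w_i<w_j$, exchanging $w_i$ and $w_j$ would not increase the objective, contradicting uniqueness. Hence $v_i\ge v_j$ implies $w_i\ge w_j$.

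Each nonempty set $\{i:w_i>t\}$ or $\{i:w_i<-t\}$ is therefore the set of visits to one of the level sets above. Writing $w$ as an integral of indicators gives
$$|w\cdot\xi|\le\sigma\sqrt{2L}\int_0^\infty\Big(\sqrt{\#\{i:w_i>t\}}+\sqrt{\#\{i:w_i<-t\}}\Big)\,dt.$$
For $u_1\ge\dots\ge u_n\ge0$, the Cauchy–Schwarz inequality gives
$$\int_0^\infty\sqrt{\#\{i:u_i>t\}}\,dt=\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{1+\ln n}\,\|u\|_2.$$
Apply this to the positive and negative parts of $w$, whose norms sum to at most $\sqrt2\|w\|_2$. We obtain $|w\cdot\xi|\le\tau\|w\|_2$. The argument for $w_{g,h}$ is the same. ∎

**Proof of Theorem 2.** Write $G=G_{\kappa,\tau}$. By Theorem 1(a), it suffices to show
$$\|G(Q^*(D)+\xi)-V^*\|_\infty\le\omega_{Q^*}(\kappa,\tau)+4(1+\kappa)\eta.\tag{9}$$
In case (a), this is Lemma 2 with $h=Q^*$.

In case (b), each of the at most $2N$ weight vectors in (7) is fixed given $D$. Each violates (7) with probability at most $2e^{-\tau^2/(2\sigma^2)}=\delta/(2N)$, and never when $\sigma=0$. In case (c), we use Lemma 3. In both cases, (7) holds for $\zeta=\xi$ with probability at least $1-\delta$.

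Since $\|w\|_1\le1+2\kappa$ on $W_\kappa$, moving either argument of $\Gamma$ by $\eta$ in the sup norm changes it by at most $(1+\kappa)\eta$. Replace $h$ by $Q^*-c$, and each $g\in\mathcal F_0$ by a nearby member of $\mathcal F$. Lemma 2 then gives
$$\|G(h(D)+\xi)-V_h\|_\infty\le\omega_{Q^*}(\kappa,\tau)+2(1+\kappa)\eta.$$
Mildness gives
$$\|G(Q^*(D)+\xi)-G(h(D)+\xi)-c\|_\infty\le(1+2\kappa)\eta,$$
and we also have $\|V^*-V_h-c\|_\infty\le\eta$. Adding these three bounds proves (9).

Finally, $\kappa=1/(4H)$ gives $1-\gamma(1+2\kappa)\ge1/(2H)$ and $4(1+\kappa)\le5$. ∎

**The rule (6).** The function $M_\kappa$ is subadditive, so both the supremum and the infimum in (6) satisfy the inequality of Definition 1. Let $y=Q^*(D)$ and $\omega'=\omega_{Q^*}(\kappa,0)$. By (8), and by taking $f=Q^*$, the supremum lies in $[V^*(s),V^*(s)+2\omega']$ and the infimum lies in $[V^*(s)-2\omega',V^*(s)]$. Their midpoint satisfies (9).

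**Proof of Theorem 4(a).** The proofs above use only that $f\mapsto V_f$ is nonexpansive and commutes with constants. The identity map has these properties too. Also, $Q\mapsto G^Q(r+\gamma pV_Q)$ is a $\gamma(1+2\kappa)$-contraction that sends $Q^*$ to $G^Q(Q^*(D)+\xi)$. Hence its fixed point satisfies
$$\|\hat Q-Q^*\|_\infty\le2H\big(\omega^Q_{Q^*}(\kappa,\tau)+5\eta\big).$$
For every stationary policy, telescoping gives
$$V^*(s)-V^\pi(s)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big),\qquad s_0=s,\tag{10}$$
where the sum stops at termination. For the greedy policy, each difference in the sum is at most $2\|\hat Q-Q^*\|_\infty$. ∎

**Proof of Theorem 5.** Let $\kappa=1/(4H)$ and fix $x$. By symmetry, the absolute value in $b_x$ may be dropped. The minimax theorem gives
$$\min_{w\in W_\kappa}\{b_x(w)+\sigma\|w\|_2\}=\sup_{f\in\mathcal F}\min_{w\in W_\kappa}\{f(x)-w\cdot f(D)+\sigma\|w\|_2\}.$$
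Now $0\in\mathcal F$, $V_0=0$, and $f(x)\le\sup_sV_f(s)$. So the inner minimum is at most $2\Gamma_{\kappa,\sigma}(f,0)\le2\omega(\kappa,\sigma)$.

Put $\ell=\sqrt{2\ln(2|\mathcal X|/\delta)}\ge1$. With probability at least $1-\delta$, we have $|w(x)\cdot\xi|\le\ell\sigma\|w(x)\|_2$ for all $x$. On this event,
$$|w(x)\cdot(Q^*(D)+\xi)-Q^*(x)|\le2\ell\,\omega(\kappa,\sigma)\qquad\text{for all }x.$$
The iteration contracts with factor at most $1-1/(2H)$, so the argument of Theorem 1(a) gives the claim. ∎

### A.3 Proofs of the Lower Bounds

Throughout this section, $\kappa=(1-\gamma)/\gamma$. We begin with two lemmas. The first gives the dual form of (3).

**Lemma 4.** Let $\Delta:\mathcal X\to\mathbb R$ and $\sigma\ge0$. There are $t\in\mathbb R$ and $Y\ge0$ such that the clipping $\bar\Delta$ of $\Delta$ to $[t,t+Y]$ satisfies $\|(\Delta-\bar\Delta)(D)\|_2\le2\sigma$, and
$$\max_{w\in W_\kappa}\{w\cdot\Delta(D)-2\sigma\|w\|_2\}=t+Y/\gamma.$$

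*Proof.* By the minimax theorem, the left side equals
$$\max_{w\in W_\kappa}\ \min_{\|u\|_2\le2\sigma}w\cdot(\Delta(D)-u)=\min_{\|u\|_2\le2\sigma}M_\kappa(\Delta(D)-u).$$
Take a minimizer $u$. Let $t$ and $t+Y$ be the smallest and largest coordinates of $\Delta(D)-u$. The value is then $t+(1+\kappa)Y=t+Y/\gamma$.

Clipping maps each number to the nearest point of $[t,t+Y]$. So $|\Delta(x_i)-\bar\Delta(x_i)|\le|u_i|$ for every $i$. ∎

The second lemma constructs the two MDPs.

**Lemma 5.** Let $f_1,f_2$ be bounded, with $m:=V_{f_1}(s^*)-V_{f_2}(s^*)>0$. Let $z:\mathcal X\to[0,\gamma m]$ satisfy $\|(f_1-f_2-z)(D)\|_2\le2\sigma$. Define
$$P(s^*|x)=\frac{z(x)}{\gamma m},\qquad R_j=f_j-\gamma PV_{f_j}\quad(j=1,2),$$
with termination otherwise. Then $Q^*=f_j$ in MDP $j$. In the observation model of Theorem 3, every test between the two MDPs errs with probability at least $0.15$ in one of them.

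*Proof.* Each $f_j$ is a bounded solution of its Bellman equation, so it equals $Q^*$. The transitions are the same in both MDPs, and $R_1-R_2=f_1-f_2-z$.

If $\sigma=0$, the two datasets coincide. Otherwise, the observed rewards are Gaussian vectors with covariance $\sigma^2I$ whose means are at most $2\sigma$ apart. The two error probabilities of any test then sum to at least $2\Phi(-1)>0.3$, where $\Phi$ is the standard normal distribution function. ∎

**Proof of Theorem 3.** Choose $f_1,f_2\in\mathcal F$, one of which is $f$, with $\Gamma_{\kappa,\sigma}(f_1,f_2)>\varepsilon/H$. Apply Lemma 4 to $\Delta=f_1-f_2$. By (3), there is a state $s^*$ at which
$$2e:=V_{f_1}(s^*)-V_{f_2}(s^*)-t-Y/\gamma>2\varepsilon/H.$$
Let $c=2\gamma He$. Add a constant to one of the two functions, keeping $f$ fixed, so that their difference becomes $\Delta-t+c$. Both functions remain in $\mathcal F$. Their values at $s^*$ now differ by
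$$m=Y/\gamma+2e+c=Y/\gamma+2He=(Y+c)/\gamma.$$
The function $z=\bar\Delta-t+c$ takes values in $[c,c+Y]\subseteq[0,\gamma m]$, and $f_1-f_2-z=\Delta-\bar\Delta$. So Lemma 5 applies.

Since $m\ge2He>2\varepsilon$, no estimate is within $\varepsilon$ of $V^*(s^*)$ in both MDPs. Choosing the MDP whose value is closer to the estimate defines a test, and the claim follows. ∎

**Proof of Corollary 1.** Theorem 3 gives $\mathrm{Risk}(H,\sigma)\ge H\omega(\frac1{H-1},\sigma)$. Theorem 2(a), and Theorem 2(b) with $\delta=0.1$, give the upper bounds. Applying the lower bound at horizon $4H+1$ and level $\tau$ gives
$$\omega\big(\tfrac1{4H},\tau\big)\le\frac{\mathrm{Risk}(4H+1,\tau)}{4H+1},$$
which yields the last inequality in each chain. ∎

**Proof of Theorem 4(b).** Choose $f_1,f_2\in\mathcal F$ with $\Gamma^Q_{\kappa,\sigma}(f_1,f_2)>2\varepsilon/(H-2)$, and apply Lemma 4 to $\Delta=f_1-f_2$. There is a pair $(s^*,a^*)$ with
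$$2e:=\Delta(s^*,a^*)-t-Y/\gamma>4\varepsilon/(H-2).$$
We may take $a^*$ to maximize $\Delta(s^*,\cdot)$.

Let $c=(H-1)e$. Define $c_a=c$ for $a=a^*$ and $c_a=0$ otherwise. We make two modifications, both of which stay in $\mathcal F$.

1. Add $c_a-t$ to $f_1(\cdot,a)$ for each action $a$. The difference $f_1-f_2$ becomes $\Delta'(s,a)=\Delta(s,a)-t+c_a$.
2. Add the same action-dependent constants to both functions, so that $f_2(s^*,b)=f_2(s^*,a^*)+e$ for every $b\ne a^*$.

For $b\ne a^*$, we now have
$$f_1(s^*,a^*)-f_1(s^*,b)=\Delta'(s^*,a^*)-\Delta'(s^*,b)-e\ge c-e=(H-2)e.$$
Thus, at $s^*$, the action $a^*$ is best under $f_1$ by at least $(H-2)e$, and it is suboptimal under $f_2$ by $e$. The state values differ by
$$m=\Delta'(s^*,a^*)-e=Y/\gamma+e+c=(Y+c)/\gamma.$$

Set $z(s,a)=\bar\Delta(s,a)-t+c_a\in[0,\gamma m]$. Then $\Delta'-z=\Delta-\bar\Delta$, so Lemma 5 applies. Since $\Delta(s^*,a^*)>t+Y$, we have $z(s^*,a^*)=Y+c$, and hence $P(s^*|s^*,a^*)=1$.

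Fix a stationary policy and start at $s^*$. Its trajectory has the same law in both MDPs. Let $T\in\{0,1,\dots,\infty\}$ be the first time it plays an action other than $a^*$. The state is $s^*$ up to and including time $T$. By (10), the sum of its suboptimalities in the two MDPs is at least
$$\mathbb E\big[He(1-\gamma^T)+(H-2)e\,\gamma^T\big]\ge(H-2)e>2\varepsilon.$$
No policy is $\varepsilon$-optimal in both MDPs. Choosing the MDP in which the output policy has the smaller suboptimality at $s^*$ defines a test, and Lemma 5 completes the proof. ∎

### A.4 Proofs for the Examples

**Proof of Proposition 1.** Put $\alpha=\lambda\rho$. For $f(s,a)=b_s+\theta_sa$, the backup (1) gives $V_f(s)=b_s+(1+\alpha)|\theta_s|$. The rule
$$G(y)(s)=\max_{a\in\{\pm1\}}\big\{(1+\alpha/2)\,y_{s,a}-(\alpha/2)\,y_{s,-a}\big\}$$
is $\alpha/2$-mild and satisfies $G(f(D))=V_f$. By Lemma 1, $\omega(\kappa,0)=0$ for $\kappa\ge\alpha/2$.

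For $f(s,a)=ua$ with $u>0$, equation (8) gives $2\Gamma_{\kappa,0}(f,0)=u(\alpha-2\kappa)$. This is unbounded in $u$ when $\kappa<\alpha/2$.

(a) If $\gamma(1+\alpha)<1$, Theorem 1(a) shows that FQI with $G$ is exact. Otherwise, take $f_1$ with slopes $(u,0)$ and $f_2$ with slopes $(0,u)$, both with zero intercepts. Then $f_1-f_2$ equals $\pm u$ on the design, while $V_{f_1}-V_{f_2}$ equals $(1+\alpha)u$ at state 1 and $-(1+\alpha)u$ at state 2.

From a design point where $f_1-f_2=u$, move to state 1 with probability $1/(\gamma(1+\alpha))$. From a design point where $f_1-f_2=-u$, move to state 2 with that probability. Terminate in all other cases. The rewards $R_j=f_j-\gamma PV_{f_j}$ agree on the design. Since $u$ is arbitrary, the risk is infinite.

(b) If $\gamma(1+\alpha/2)>1$, then $\frac1{H-1}<\alpha/2$, and Theorem 3 gives infinite risk.

Suppose $\gamma(1+\alpha/2)<1$. Let $f,g\in\mathcal F$ both satisfy the Bellman equations of the two records. Write $(f-g)(a)=b+\theta a$, and order $f,g$ so that $m=V_f-V_g\ge0$. Subtracting the equations gives $0\le b\pm\theta\le\gamma m$. Also $m\le b+(1+\alpha)|\theta|$. Hence $b\ge|\theta|$ and
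$$(1-\gamma)|\theta|\le(1-\gamma)b\le\big(\gamma(1+\alpha)-1\big)|\theta|.$$
Since $\gamma(2+\alpha)<2$, this forces $\theta=0$, and then $b=0$. So the data determine $Q^*$. ∎

**Proof of Proposition 2.** There are at most $(2d)^{2k}$ choices of $2k$ coordinates together with a sign pattern on them. Each is absent from the design with probability at most $e^{-n4^{-k}}$. For the stated $n$, all are present with probability at least $1-\delta$.

A difference of two members of $\mathcal F$ depends on at most $2k$ coordinates, so it then attains its maximum on the design. By (8), $\omega(0,0)=0$, and Theorem 2(a) gives exact recovery.

Now let $G$ be affine and $1$-mild, and let $s=(1,\dots,1)$. Write $G(y)(s)=w\cdot y+b$, so that $\|w\|_1\le3$. Consider MDPs in which every transition terminates. For these, FQI returns $G(Q^*(D))$.

The class contains every multiple of every coordinate function. Bounded error at $s$ therefore requires $\sum_iw_ix_i=s$. This implies
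$$d=\sum_iw_i\langle s,x_i\rangle\le3\max_i|\langle s,x_i\rangle|.$$
By Hoeffding's inequality, this event has probability at most $2ne^{-d/18}$. ∎
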